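# The Competitive Ratio of Online VNF Scaling with a Bounded Number of VNF Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling virtualized network functions (VNFs) means deciding in each time slot which instances to run on which of $U$ servers, while paying to run them and to deploy them. Let $\Delta$ be the largest ratio of deployment cost to per-slot operational cost. Wang et al. gave an $e/(e-1)$-competitive algorithm for one service chain and a $(1+\Delta)$-competitive algorithm for several. We determine the optimal exponent of $\Delta$ for multiple chains, over all fixed numbers of VNF types, when $U$ is polynomial in $\Delta$. For any fixed number of types we give a randomized algorithm with competitive ratio $O(\Delta^{2/3}(\log\Delta+(\log\log U)^{1/3}))$. It uses no extra capacity, but it does not run in polynomial time. Two chains, one resource, $O(1/\varepsilon)$ types and at most $\Delta^2$ servers force a ratio of $\Delta^{2/3-\varepsilon}$. With a bounded number of types, deterministic algorithms cannot beat $\Delta^{1-\varepsilon}$, and approximating the offline optimum within $\Delta^{1-\varepsilon}$ is NP-hard. If $U$ is unrestricted, $1+\Delta$ is exactly optimal, even with randomization and a constant number of types.

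## I. Introduction

Network function virtualization lets an operator run firewalls, load balancers and similar functions as software on ordinary servers. Traffic passes through an ordered list of such functions, called a service chain, and the number of instances can follow the traffic. An idle instance costs power and occupies a server. Starting an instance, or moving one, incurs a deployment cost.

Wang, Wu, Le, Liu, Li and Lau [1] modeled this trade-off with explicit server capacities. For one chain they compute a packing for the peak rate and use only parts of it, which reduces the problem to ski rental. With several chains there is no single peak. They then repack in every slot and obtain the ratio $1+\Delta$. Their packing step is the algorithm of Goemans and Rothvoss [10], which is polynomial when the number $I$ of VNF types is fixed.

The ratio $1+\Delta$ is also achieved by redeploying every instance in every slot. This leaves the main question about the model unanswered:

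*When several service chains share a datacenter and the number of VNF types is bounded, how much better than complete redeployment can an online algorithm guarantee?*

Our contributions are as follows. Every lower bound uses **two chains and one resource**.

*First*, for every fixed $I$, and any numbers of chains and resources, we give a randomized algorithm with ratio
$$O\big(\Delta^{2/3}(\log\Delta+(\log\log 4U)^{1/3})\big)$$
against an oblivious adversary (Theorem 4). It respects all capacities exactly. The hidden constant is $I^{O(I)}$ and does not depend on VNF sizes or demands. The main tool is a sampling theorem for packings: a replicated random sample of the servers can be cheaply repaired into a packing of exactly the original instances.

*Next*, we show that the exponent $2/3$ is optimal. With $O(1/\varepsilon)$ types and at most $\Delta^2$ servers, no randomized algorithm has ratio below $\Delta^{2/3-\varepsilon}$ for large $\Delta$ (Theorem 8).

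*Furthermore*, we show that each qualification of our algorithm is necessary.

- It must be randomized. With $O(1/\varepsilon)$ types and two servers, deterministic algorithms have ratio at least $\Delta^{1-\varepsilon}$ for large $\Delta$ (Theorem 9).
- It cannot be made efficient unless NP = RP. With a constant number of types, even offline approximation within $\Delta^{1-\varepsilon}$ is NP-hard (Theorem 10).
- Its ratio must depend on $U$. With a constant number of types, doubly exponentially many servers force the ratio $\Omega(\Delta)$, and unrestricted $U$ forces exactly $1+\Delta$ (Theorem 11).

Thus a second chain raises the optimal ratio from a constant to a power of $\Delta$. The algorithm of [1] has the best possible exponent among deterministic algorithms and, unless NP = RP, among polynomial-time algorithms with no additive term.

## II. Related Work

### A. Online Scaling and Repacking

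The cost model comes from datacenter right-sizing [3]. Jia et al. [2] treat multiple chains across datacenters by regularization and rounding, without packing instances into capacitated servers. Fully dynamic bin packing [4] and the chasing of positive bodies [5] bound reconfiguration costs by allowing extra bins or violated capacities. Here neither is allowed.

The problem is a metrical task system, so an $O(\log^2 n)$ ratio is available for $n$ states [6]. That bound is not controlled by $\Delta$ and $I$, and it can be polynomial in $U$. We use the method of Blum and Burch [7] for combining online algorithms. We apply it recursively, as in [8], along a hierarchy of nets, as in the chaining argument of [9].

### B. Packing with Few Item Types

A single packing with a fixed number of types can be found in polynomial time [10], and can be chosen to use few distinct patterns [11]. These results do not control the distance between successive packings. Our sampling theorem is an exact integer counterpart of Maurey's sampling argument [15]. Its induction on lattice width follows the one that Averkov, Hofscheier and Nill [14] use to find small generating sets of lattices.

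Jansen, Ohnesorge and Pirotton [12] encode 3-SAT on $n$ variables into one packing with $O(\log n)$ types. Like them, we aggregate an integer program into one knapsack constraint. We need only $O(1)$ types because clauses arrive in different slots. Nguyen and Pak [13] earlier used continued fractions to store long instances in fixed dimension, and our Lemma 6 is in that spirit. The proof of Theorem 8 borrows from relaxed locally decodable codes [16] and the sum-check protocol [17].

## III. Problem Model

### A. System Model

We use the model of [1]. There are $U$ identical servers with capacity $C_r$ of each resource $r$. An instance of type $i\in[I]$ uses $c_{ir}\ge0$ of resource $r$, with $c_{ir}>0$ for some $r$, and processes traffic at rate $b_i$. A *pattern* is a vector $p\in\mathbb Z_{\ge0}^I$ with $\sum_i c_{ir}p_i\le C_r$ for all $r$.

Chain $s$ has input rate $\alpha^s(t)$ in slot $t$. Its cumulative gain/drop factor before type $i$ is $\bar\lambda_i^s$, which is zero if the chain does not use that type. By [1, Theorems 1 and 2], routing can be eliminated, leaving the demands
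$$n_i(t)=\Big\lceil \sum\nolimits_s\bar\lambda_i^s\alpha^s(t)/b_i\Big\rceil .$$

### B. Problem Formulation

A *placement* $x$ gives each server $u$ a pattern $x_u$. It is *feasible* in slot $t$ if $\sum_u x_u\ge n(t)$. We assume that every slot has a feasible placement. Starting from $x(0)=0$, an algorithm sees $n(t)$, chooses a feasible $x(t)$, and pays in total
$$\sum_{t,u,i}\Big(\phi_i\,x_{ui}(t)+\varphi_i\,[x_{ui}(t)-x_{ui}(t-1)]^+\Big).$$
Here $\phi_i>0$ is the operational cost and $\varphi_i\le\Delta\phi_i$ is the deployment cost. We take $\Delta\ge2$.

An algorithm is $\rho$-competitive if its expected cost on every fixed input is at most $\rho\cdot\mathrm{OPT}$ plus a constant. Our upper bound needs no additive constant, and our online lower bounds allow one.

| Symbol | Meaning |
|---|---|
| $U,\ I$ | numbers of servers and of VNF types |
| $\Delta$ | upper bound on $\varphi_i/\phi_i$ |
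| $\mathrm{op}(x)$ | $\sum_{u,i}\phi_i x_{ui}$ |
| $\lVert p\rVert$ | $\sum_i\varphi_i\lvert p_i\rvert$ |
| $C_I$ | a constant of size $I^{O(I)}$, which may change between occurrences |

### C. Simplifying the Problem

For the upper bound we assume $\varphi_i\ge\phi_i$. Raising $\varphi_i$ to this level at most doubles the cost of any schedule.

For finite multisets $b,b'$ in $\mathbb R^I$, define $\mathrm{dist}(b,b')$ as the minimum cost of a perfect matching in the norm $\|\cdot\|$, after padding both with zero vectors. This satisfies the triangle inequality and is subadditive under unions. Two placements need no extra padding, since $\|p-p'\|\le\|p\|+\|p'\|$. Hence the matching step of [1] moves from $x$ to a relabeling of $x'$ at deployment cost at most $\mathrm{dist}(x,x')$.

## IV. Online Algorithm for Multiple Service Chains

### A. Insights from the Offline Problem

We would like to learn the offline schedule, but it may treat every server differently. The next theorem says that a small sample of servers describes it well enough. It applies even when the instances fill the servers exactly.

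**Theorem 1.** *Let $p_1,\dots,p_m$ be patterns. Let $w_u\ge\|p_u\|$ be positive weights with sum $W$. Let $M_u$ be independent nonnegative integer random variables with $\mathbb E M_u=1$ and $M_uw_u\le\theta$. Let $b$ consist of $M_u$ copies of each $p_u$. Then for every outcome there is a multiset $x$ of $m$ patterns, with sum exactly $\sum_u p_u$, such that*
$$\mathbb E\,\mathrm{dist}(x,b)\le C_I\big(\theta+\sqrt{\theta W}\big).$$

See Appendix A for the proof.

A sample of $k$ servers therefore has relative error about $1/\sqrt k$ in each slot, and learning it will cost about $k$ complete deployments. Over $\Delta$ slots the optimum pays roughly one deployment in operational cost. Balancing $\Delta/\sqrt k$ against $k$ gives the exponent $2/3$.

### B. Pre-planning

Divide time into blocks of $T_0=\lceil\Delta\rceil$ slots, and put $L=\lceil\log_2T_0\rceil$. Fix one block, a budget $\Lambda>0$ and an integer $1\le k\le T_0$. Put $\theta=\Lambda/k$.

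Let $\Gamma$ be the set of paths $\gamma:\{0,\dots,T_0\}\to\mathbb R^I$ with $\gamma(0)=0$ and $\sum_t\|\gamma(t)-\gamma(t-1)\|\le1$. The distance between two paths is $\max_t\|\gamma(t)-\gamma'(t)\|$. Put $\Gamma_0=\{0\}$. For $1\le\ell\le L$, let $\Gamma_\ell\subseteq\Gamma$ be a smallest $2^{-\ell}$-net of $\Gamma$.

A *frame* is a list of at most $8k$ integers $j_a\in[-\log_2U,\log_24k]$ with
$$\sum\nolimits_a\theta\max(1,2^{j_a})\le12\Lambda. \tag{1}$$
A *plan* is a frame together with a path $\gamma_a\in\Gamma_L$ for each entry. In slot $t$, the plan specifies the multiset $b(t)$ that has $\max(1,2^{-j_a})$ copies of $\theta2^{j_a}\gamma_a(t)$ for each $a$.

A plan need not be feasible, so we charge for its repair. Define
$$f_t(b)=\min_{x\text{ feasible in slot }t}\{\mathrm{op}(x)+2\,\mathrm{dist}(x,b)\}. \tag{2}$$
The *virtual cost* of a sequence $b(t)$, with $b(0)$ empty, is $\sum_t[f_t(b(t))+\mathrm{dist}(b(t-1),b(t))]$. If $x(t)$ attains the minimum in (2), the triangle inequality gives
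$$\sum\nolimits_t[\mathrm{op}(x(t))+\mathrm{dist}(x(t-1),x(t))]\le\text{virtual cost}. \tag{3}$$

**Lemma 2.** *If a prefix of the block can be served from the empty placement at cost at most $\Lambda$, then some plan has virtual cost at most $C_I\Lambda T_0/\sqrt k$ on that prefix.*

See Appendix B for the proof.

### C. Online Algorithm

We combine plans with the following form of the method of [7].

**Lemma 3.** *Suppose $N$ sequences are generated online, start empty, and are pairwise within distance $D$ in every slot. For $\epsilon\in(0,1]$, there is a randomized online rule $\mathrm{Mix}(\epsilon,D)$ that follows one of them in each slot, with the following guarantee. On every prefix, its expected virtual cost is at most $(1+\epsilon)$ times the smallest of their virtual costs, plus $(1+1/\epsilon)D\ln N$.*

See Appendix C for the proof.

Arrange the plans in a tree. The children of the root are the frames, at level $0$. Below a frame, a node at level $\ell$ is a tuple of paths from $\Gamma_\ell$. Its parent is obtained by replacing each path with a nearest path in $\Gamma_{\ell-1}$. The leaves, at level $L$, are the plans. Discard nodes with no plan below them.

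**Algorithm 1: Online scaling for multiple service chains**

Put $H=L^3+\log_2\log_24U$. If $H>T_0$, run the $(1+\Delta)$-competitive algorithm of [1]. Otherwise put $k=\lceil(T_0/H)^{2/3}\rceil$ and do the following in every slot.

1. Compute the optimal cost of the current block so far, starting from the empty placement. If it is zero, run no instances. Otherwise round it up to an integer power of two, $\Lambda$.
2. If $\Lambda$ is new in this block, build its tree and simulate step 3 on the earlier slots of the block.
3. At each node of level $\ell<L$, combine the children by $\mathrm{Mix}(1/L,\,48\Lambda2^{-\ell})$. At the root use $\mathrm{Mix}(1,24\Lambda)$. All nodes use independent randomness.
4. For the root's multiset $b(t)$, find a placement attaining (2), and move to it by minimum-weight matching.

**Theorem 4.** *For any numbers of chains and resources, Algorithm 1 is feasible and has competitive ratio at most*
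$$C_I\,\Delta^{2/3}\big(\log\Delta+(\log\log4U)^{1/3}\big).$$

See Appendix D for the proof.

## V. Lower Bounds for Two Service Chains

### A. Expressing Tests as Demands

A *test system* consists of a number $V\ge1$ of *workers* and two systems of linear inequalities with integer coefficients. All variables are integers with given finite ranges.

- Each worker holds a solution $z$ of the *worker system*. The first $d$ coordinates of $z$ are nonnegative and form its *position* $y$.
- The *referee system* has variables $(Z,\tau,w)$, where $\tau$ is a single integer.

A tuple $(z_1,\dots,z_V)$ *passes request $\tau$* if $(\sum_uz_u,\tau,w)$ solves the referee system for some $w$. The *size* of the test system is its number of variables plus its number of inequalities.

The referee can split $\tau$ into digits, so a request may be any constant-length tuple of bounded integers. Since ranges are finite, an inequality can also be made conditional on a binary variable, using a large coefficient.

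**Lemma 5.** *Take a test system of size $\sigma$ and a finite set of requests, each passed by some tuple. Suppose every coordinate of $\sum_uy_u$ is at most $\bar Y$ in every passing tuple. Then there is an instance with $V+1$ servers, one resource, two chains and $O(\sigma)$ types, and a pair of input rates for each request, with these properties.*

*(a) In every feasible placement, one server (the referee) holds the only instance of a type $\iota$, and the other servers encode a passing tuple. Every passing tuple arises in this way, with any assignment of roles to servers.*

*(b) For $i\le d$, worker $u$ holds $y_{ui}$ instances of type $i$, and the referee holds $\bar Y-\sum_uy_{ui}$.*

*The construction takes time polynomial in the binary length of its input.*

See Appendix E for the proof.

Throughout, we set $\phi_i=\varphi_i/\Delta$. We set $\varphi_i=1$ for the types $1,\dots,d$ and $\iota$. The remaining costs are so small that redeploying and running all other instances in every slot of a round costs at most $1$ in total.

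The *state* is the multiset of worker positions. The *relocation distance* between two states is $V$ minus the size of their multiset intersection. Two facts follow from Lemma 5.

**(F1)** The deployment cost of a slot is at least half the relocation distance from the previous state. Indeed, at least that many servers change their counts of types $1,\dots,d,\iota$. The totals of these types are constant, so half of the change consists of increases.

**(F2)** If one list of positions can be extended to pass each request in a round of $T$ slots, then the round can be served from scratch at cost at most $(1+T/\Delta)(d\bar Y+2)$.

Our online lower bounds repeat a round many times, after one arbitrary initial request. The estimates hold from any starting state, so additive constants do not matter. For randomized algorithms we use independent random rounds and fix the algorithm's coins, as in Yao's principle.

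The referee sees only sums. Nevertheless, it can make every worker evaluate a chosen function from an arbitrarily long list.

**Lemma 6.** *Let $q\ge2$ and $a_1,\dots,a_N\in\{0,\dots,q-1\}^d$, and let positions lie in $\{0,\dots,q-1\}^d$. One can add $O(1)$ variables and inequalities to the worker system, including nonnegative variables $e,e',f$, and choose numbers $E_j,E_j'$, so that the following holds for all positions and all $j\in[N]$. The new variables can be chosen with*
$$\sum\nolimits_ue_u\le E_j,\qquad\sum\nolimits_ue'_u\le E'_j,$$
*and every such choice has $f_u=\langle a_j,y_u\rangle\bmod q$ for every worker $u$. All numbers have length polynomial in $N,d,\log q,\log V$.*

See Appendix F for the proof.

We now store Boolean variables in statistics of the state. Let $q$ be an odd prime, $d\ge2$ and $N\le q^{d-1}$. Choose distinct vectors $a_1,\dots,a_N\in\{0,\dots,q-1\}^d$ with first coordinate $1$. Define
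$$g_v(y)=(\langle a_v,y\rangle\bmod q)-\tfrac{q-1}2,\qquad F_v=\sum\nolimits_ug_v(y_u),$$
$$A=\frac{q^d(q^2-1)}{12},\qquad V=q^d\Big\lceil q\sqrt{N\ln(2q^d)}\Big\rceil,\qquad\bar Y=Vq.$$

**Lemma 7.** *There is a test system of size $O(d)$, with a request for every clause of at most three literals on $N$ variables, such that:*

*(a) A state can be extended to pass a clause if and only if $F_v\in A\mathbb Z$ for each variable $v$ of the clause, and the bits $F_v/A\bmod2$ satisfy the clause.*

*(b) For every $X\in\{0,1\}^N$, some state has $F_v=\pm AX_v$ for all $v$.*

See Appendix G for the proof.

### B. Randomized Algorithms

Each stored bit has magnitude only about $1/\sqrt N$ of the whole deployment. We store a codeword of a hidden message and reveal the message one bit at a time. After each bit, about $\sqrt N$ local checks force a change of nearly the whole deployment. This yields nearly $N$ deployments in about $N^{3/2}$ slots.

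**Theorem 8.** *For every $\varepsilon>0$ and all sufficiently large $\Delta$, there is an instance with two chains, one resource, $O(1/\varepsilon)$ types and at most $\Delta^2$ servers on which every randomized online algorithm has competitive ratio at least $\Delta^{2/3-\varepsilon}$.*

See Appendix H for the proof.

### C. Determinism, Running Time and the Number of Servers

The next three theorems are proved in Appendix I.

**Theorem 9.** *For every $\varepsilon>0$ and all sufficiently large $\Delta$, there is an instance with two chains, one resource, $O(1/\varepsilon)$ types and two servers on which every deterministic online algorithm has competitive ratio at least $\Delta^{1-\varepsilon}$.*

**Theorem 10.** *There is an absolute constant $I_0$ such that, for every $\varepsilon>0$, it is NP-hard to approximate the offline optimum within $\Delta^{1-\varepsilon}$ on instances with two chains, one resource and at most $I_0$ types. Here $U$ and $\Delta$ may be given in unary. Sizes, costs and rates are given in binary.*

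**Theorem 11.** *There is an absolute constant $I_0$ such that, for every $\Delta\ge2$ and $\varepsilon>0$, some instance with two chains, one resource and at most $I_0$ types admits no randomized online algorithm with competitive ratio below $1+\Delta-\varepsilon$. A lower bound of $\Omega(\Delta)$ holds already with $U=2^{2^{O(\Delta)}}$.*

## VI. Concluding Remarks

With a bounded number of types and polynomially many servers, the optimal exponent of $\Delta$ is $2/3$ for randomized algorithms and $1$ for deterministic ones. Both values are suprema over fixed $I$. We do not determine the exponent for a particular small $I$, such as the four types in the simulations of [1].

These are worst-case results. The hard instances fill servers exactly, use large binary sizes and multiplicities, and let the two chains share types. They do not predict behavior on ordinary traces. They show that a constant ratio for multiple chains requires a further assumption, for example spare capacity or a restriction on VNF sizes.

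## Appendix A: Proof of Theorem 1

We use two known facts.

- **Flatness** [18]. If a convex body in $\mathbb R^r$ contains no integer point, then some nonzero integer linear functional varies by at most $\mathrm{Flt}(r)=O(r^2)$ on it.
- **Uniform deviation** [19, Lemma 2.3.6, Theorem 2.6.4, Corollary 2.2.8]. If $\xi_u$ are independent with mean zero, and $\mathcal H\subseteq\{-1,1\}^m$ has VC dimension at most $\nu$, then $\mathbb E\max_{h\in\mathcal H}\sum_uh_u\xi_u=O\big(\sqrt{\nu\sum_u\mathbb E\xi_u^2}\big)$.

Write $\hat p=(1,p)$.

**Lemma 12.** *Every finite family of points in $\mathbb Z^I$ can be partitioned into $I^{O(I)}$ groups, so that each group $X$, of affine dimension $r$, has $r+1$ members (anchors) with the following property. Suppose $\beta_u\ge0$ for $u\in X$, $\sum\beta_u\le r+1$, and $\sum\beta_u\hat p_u$ is integral. Then*
$$\sum_{u\text{ anchor}}\hat p_u+\sum_{u\in X}\beta_u\hat p_u=\sum_{j=1}^h\hat p'_j$$
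*for some $h\le2(r+1)$ and integer points $p'_j\in\mathrm{conv}(X)$.*

*Proof.* We induct on the affine dimension $r$ of the family $X$. The case $r=0$ is immediate.

Choose $v_0,\dots,v_r\in X$ spanning a simplex of maximum volume. Translate so that $v_0=0$, and identify the integer points of the span with $\mathbb Z^r$. By maximality, all barycentric coordinates of points of $X$ lie in $[-1,1]$. Put
$$K=\Big\{\sum\nolimits_i\gamma_iv_i:\ \sum\nolimits_i\gamma_i=0,\ |\gamma_i|\le\tfrac1{4(r+1)}\Big\}.$$
This is a symmetric convex body, and $X\subseteq8(r+1)K$.

Suppose some translate of $K$ has no integer point. By flatness, $X$ lies in at most $8(r+1)\mathrm{Flt}(r)+1$ parallel hyperplanes. Apply induction within each. The product of these factors over all dimensions is $I^{O(I)}$.

Otherwise keep $X$ as one group, with anchors $v_0,\dots,v_r$. Let $(h,z)$ be the left side of the claimed identity. Then $h\le2(r+1)$, and $z/h$ is a convex combination of $X$ that gives each anchor weight at least $1/h$. Hence $z/h+2K\subseteq\mathrm{conv}(X)$. Choose integer points $s_j\in jz/h+K$ for $0\le j\le h$, with $s_0=0$ and $s_h=z$. The points $p'_j=s_j-s_{j-1}$ lie in $z/h+2K$ and sum to $z$. ∎

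Apply the lemma to $p_1,\dots,p_m$. Fix a group $X$ of total weight $W_X$, and let $X'$ be its non-anchors. Consider the linear program
$$\mathrm{LP}=\min\Big\{\sum_{u\in X'}w_u|\lambda_u-M_u|:\ \lambda\ge0,\ \sum_{u\in X'}(\lambda_u-1)\hat p_u=0\Big\},$$
which is feasible at $\lambda=\mathbf 1$.

**The fractional repair.** Write $a_u=\langle a,\hat p_u\rangle$. By duality,
$$\mathrm{LP}=\max_a\sum_{u\in X'}\min_{\lambda\ge0}\big[w_u|\lambda-M_u|+a_u(\lambda-1)\big].$$
The inner minimum is $-\infty$ if $a_u<-w_u$. Otherwise it equals
$$\min(a_u,w_u)M_u-a_u\le\min(a_u,w_u)(M_u-1),$$
and in this case
$$\min(a_u,w_u)=\frac{w_u}2\int_{-1}^1\mathrm{sign}(a_u/w_u-s)\,ds.$$
Therefore $\mathrm{LP}\le\max_{h\in\mathcal H}\sum_uh_uw_u(M_u-1)$, where $\mathcal H$ consists of the sign patterns of affine functions on the points $\hat p_u/w_u\in\mathbb R^{I+1}$. Its VC dimension is at most $I+2$. Since $w_u^2\,\mathbb EM_u^2\le\theta w_u$, we obtain
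$$\mathbb E\,\mathrm{LP}=O\big(\sqrt{I\theta W_X}\big).$$

**Rounding.** Choose an optimal $\lambda$ with as few coordinates outside $\{0,M_u\}$ as possible. There are at most $r+1$ of them. Otherwise their vectors $\hat p_u$ are linearly dependent. The objective is locally linear along that dependence, hence constant, and we could move until another coordinate reaches $0$ or $M_u$.

Put $\beta_u=\lambda_u-\lfloor\lambda_u\rfloor$ on $X'$, and $\beta_u=0$ on anchors. Then $\sum\beta_u\le r+1$, and $\sum\beta_u\hat p_u=\sum_{X'}(1-\lfloor\lambda_u\rfloor)\hat p_u$ is integral. Take $\lfloor\lambda_u\rfloor$ copies of each $p_u$ with $u\in X'$, together with the points $p'_j$ of Lemma 12. This multiset has the same cardinality and sum as $X$.

Each $p'_j$ is a pattern, because the capacity constraints are convex. Also $w_u\le\theta$ for all $u$, because $\mathbb EM_u=1$, and so $\|p'_j\|\le\theta$. The distance to this group's part of $b$ is at most $\mathrm{LP}+4(r+1)\theta$. Here taking floors contributes $(r+1)\theta$, the sampled copies of anchors contribute $(r+1)\theta$, and the new patterns contribute $2(r+1)\theta$. Summing over the $I^{O(I)}$ groups proves the theorem. ∎

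## Appendix B: Proof of Lemma 2

Let $x^*$ serve the prefix at cost at most $\Lambda$, and keep it constant for the rest of the block. Put $w_u=\sum_t\|x^*_u(t)-x^*_u(t-1)\|$. Since $x^*$ starts empty, $\sum_uw_u\le2\Lambda$ and $\|x^*_u(t)\|\le w_u$.

For $w_u\ge\theta/U$, put $j_u=\lceil\log_2(w_u/\theta)\rceil$. This lies in $[-\log_2U,\log_24k]$. Choose multiplicities independently, once for the whole block:

- If $w_u<\theta/U$, put $M_u=0$.
- If $\theta/U\le w_u\le\theta$, put $M_u=2^{-j_u}$ with probability $2^{j_u}$, and $M_u=0$ otherwise.
- If $w_u>\theta$, put $M_u=1$.

Let $b^*(t)$ contain $M_u$ copies of $x^*_u(t)$ for each $u$.

In each slot, apply Theorem 1 to the middle class and leave the other servers as in $x^*(t)$. The first class has total norm at most $\theta$. We obtain a placement with the same totals as $x^*(t)$, at expected distance at most $C_I\Lambda/\sqrt k$ from $b^*(t)$. It is feasible and has the same operational cost as $x^*(t)$.

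We have $\Pr[M_u>0]\le2w_u/\theta$, so the expected number of selected servers is at most $4k$. With probability at least $1/2$, at most $8k$ are selected. Hence some outcome selects at most $8k$ servers and has total repair distance at most $C_I\Lambda T_0/\sqrt k$.

The selected exponents form a frame, because the left side of (1) is at most $8k\theta+2\sum_uw_u\le12\Lambda$. Each selected path $x^*_u/(\theta2^{j_u})$ lies in $\Gamma$. Replace it by a nearest path in $\Gamma_L$. By (1), this moves $b^*(t)$ by at most $12\Lambda2^{-L}\le12\Lambda/T_0$ in each slot. Also by (1), the resulting plan moves at most $12\Lambda$ in total. Its virtual cost is at most $C_I\Lambda T_0/\sqrt k+37\Lambda$, and $T_0/\sqrt k\ge1$. ∎

## Appendix C: Proof of Lemma 3

Let $\ell_i(t)\ge0$ be the virtual cost of sequence $i$ in slot $t$. Put $\eta=\epsilon/D$ and
$$Z_t=\sum_ie^{-\eta\sum_{s\le t}\ell_i(s)},\qquad\pi_t(i)=e^{-\eta\sum_{s\le t}\ell_i(s)}/Z_t.$$
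In slot $t$, follow an index with distribution $\pi_t$, maximally coupled with the previous index.

Both $\pi_{t-1}(i)$ and $\pi_t(i)$ are at least $\pi_{t-1}(i)e^{-\eta\ell_i(t)}$. The probability of a switch is therefore at most $1-Z_t/Z_{t-1}\le\ln(Z_{t-1}/Z_t)$. A switch adds at most $D$ to the cost of the slot.

Since $\sum_i\pi_t(i)e^{\eta\ell_i(t)}=Z_{t-1}/Z_t$, Jensen's inequality gives $\sum_i\pi_t(i)\ell_i(t)\le\eta^{-1}\ln(Z_{t-1}/Z_t)$. The expected total cost is thus at most
$$(D+\eta^{-1})\ln(Z_0/Z_T)\le(D+\eta^{-1})\Big(\ln N+\eta\min_i\sum\nolimits_t\ell_i(t)\Big).$$
This is the stated bound. If the sequences are random, condition on their coins and use $\mathbb E\min\le\min\mathbb E$. ∎

## Appendix D: Proof of Theorem 4

If $H>T_0$, then $1+\Delta\le2T_0^{2/3}H^{1/3}$ and we are done. Assume $H\le T_0$. Feasibility follows from step 4.

**Net sizes.** Fix $\eta=2^{-\ell}\ge1/(2T_0)$. Cut a path in $\Gamma$ whenever it moves more than $\eta/4$ from its value at the last cut. There are at most $4/\eta$ cuts. Round the values at the cuts to an $\eta/4$-net of the unit ball, of size at most $(12/\eta)^I$. This covers $\Gamma$ by at most $((T_0+1)(12/\eta)^I)^{4/\eta+1}$ balls of radius $\eta/2$. Choosing a path of $\Gamma$ in each nonempty ball gives
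$$\ln|\Gamma_\ell|=O(I2^\ell L).$$

**One budget.** The paths of a leaf are within $2^{1-\ell}$ of those of its level-$\ell$ ancestor. By (1), two plans below that ancestor are always within distance $48\Lambda2^{-\ell}$. Any two plans are within $24\Lambda$. So every use of Lemma 3 is valid.

A node of level $\ell$ has at most $|\Gamma_{\ell+1}|^{8k}$ children. Its additive term in Lemma 3 is therefore $O(I\Lambda kL^2)$. Over $L$ levels, the multiplicative factors contribute at most $(1+1/L)^L\le e$. There are at most $(\log_2(4kU)+2)^{8k}$ frames, so the root adds $O(\Lambda kH)$ and a factor $2$.

By Lemma 2, on every prefix whose optimum is at most $\Lambda$, the root has expected virtual cost at most
$$C_I\Lambda\big(T_0/\sqrt k+kH\big)\le C_I\Lambda T_0^{2/3}H^{1/3}. \tag{4}$$

**One block.** When $\Lambda$ comes into force, the algorithm jumps to the current placement of the new simulation. This costs at most the total norm of that placement, which is at most the distance the simulation has moved so far. By (3), the real cost incurred while $\Lambda$ is in force is bounded by the virtual cost of its simulation, and hence in expectation by (4). The budgets used sum to at most four times the optimum of the block from the empty placement.

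**All blocks.** Let $x^*$ be optimal for the whole input. The optimum of a block from the empty placement is at most the cost of $x^*$ in that block plus $\sum_u\|x^*_u(t_0)\|$, where $t_0$ is the last slot of the preceding block.

For each slot $t$ of the preceding block, this extra term is at most $\Delta\,\mathrm{op}(x^*(t))$ plus the deployment cost of $x^*$ in that block. Averaging over its $T_0\ge\Delta$ slots bounds the term by the total cost of $x^*$ in that block. The block optima therefore sum to at most $2\,\mathrm{OPT}$.

Finally, $H^{1/3}=O(\log\Delta+(\log\log4U)^{1/3})$. ∎

## Appendix E: Proof of Lemma 5

Shift variables so that all are nonnegative. Choose $\bar Z$ dominating $\sum_uz_u$ for every passing tuple, with its first $d$ coordinates equal to $\bar Y$. Choose $\bar w$ dominating the range of $w$. Put $n^\circ(\tau)=(\bar Z,\tau,\bar w,1)$, and let $M$ bound the coordinate sums of these vectors.

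Let $Q$ be the set of nonnegative integer vectors $p=(z,\tau',w,\iota)$ with coordinate sum at most $M$ and $\iota\le1$ such that:

- if $\iota=0$, then $z$ solves the worker system and $\tau'=0$;
- if $\iota=1$, then $(\bar Z-z,\tau',w)$ solves the referee system.

This set is described by $O(\sigma)$ linear inequalities.

Suppose $V+1$ points of $Q$ sum to $n^\circ(\tau)$. Exactly one has $\iota=1$. It has $\tau'=\tau$, and its $\bar Z-z$ is the sum of the other points' $z$. So the other points form a passing tuple. Conversely, a passing tuple with witness $w$ gives such a decomposition, with $\bar w-w$ assigned to any one worker.

**One resource.** Add a nonnegative slack variable to each inequality. Add one more so that the sum of all variables is a large constant $M'$. Each $p\in Q$ now has a unique extension $x\ge0$ solving integer affine equations $P_0(x)=\dots=P_J(x)=0$, where $P_J(x)=\sum_ix_i-M'$. Make each variable a VNF type. Define the sizes and the capacity by
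$$c\cdot x-C=\sum\nolimits_{j=0}^JB^jP_j(x).$$
For a sufficiently large integer $B$ of polynomial length, all sizes are positive, every pattern has $\sum_ix_i\le2M'$, and $|P_j(x)|<B$ on every pattern. Reducing modulo $B$ repeatedly shows that a pattern fills its server exactly if and only if all $P_j(x)=0$.

Extend $n^\circ(\tau)$ to the unique vector $n(\tau)$ with $P_j(n(\tau)/(V+1))=0$ for all $j$. It is the sum of the extensions of any $V+1$ points of $Q$ that sum to $n^\circ(\tau)$. Hence it is a nonnegative, feasible demand. It is affine in $\tau$, and $c\cdot n(\tau)=(V+1)C$. Every feasible placement must therefore hold exactly $n(\tau)$ and fill every server. This proves (a) and (b).

**Two chains.** Let $\tau_1$ and $\tau_2$ be the smallest and largest requests, and put $b_i=1$. Chain $s$ visits the types in the support of $n(\tau_s)$. Choose its gain/drop factors so that $\bar\lambda^s$ is proportional to $n(\tau_s)$. Every $n(\tau)$ is a convex combination of $n(\tau_1)$ and $n(\tau_2)$, so it is produced by nonnegative input rates. ∎

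## Appendix F: Proof of Lemma 6

Put $h=dq^2$ and $\kappa=4hV$. Let $B$ be the least integer above $\kappa+2$ with $B\equiv2\pmod q$. Define
$$G_0=0,\quad G_1=1,\quad G_{i+1}=BG_i-G_{i-1},\qquad v_i=(G_i,G_{N+2-i})\quad(0\le i\le N+2).$$
Then $G_{i+1}\ge(B-1)G_i$ and $v_{i+1}=Bv_i-v_{i-1}$. So any two consecutive $v_i$ form a basis of the same lattice $\mathcal L$.

Define $\pi:\mathcal L\to\mathbb Z_q$ by $\pi(\alpha v_0+\beta v_1)=\alpha+\beta$. Since $B\equiv2$, we have $\pi(v_i)=1$ for all $i$. With $a_0=0$, put
$$\xi_j(y)=\sum_{i=1}^j\langle a_i-a_{i-1},y\rangle v_i.$$
Then $\pi(\xi_j(y))=\langle a_j,y\rangle\bmod q$, and $\xi_N$ is linear in $y$.

A worker holds $\zeta\in\mathcal L$, given by two integers, subject to
$$e\ge|\zeta_1|,\qquad e'\ge|(\xi_N(y)-\zeta)_2|,\qquad f=\pi(\zeta)\in\{0,\dots,q-1\}.$$
The last condition uses one quotient variable. Put $E_j=2hVG_j$ and $E'_j=2hVG_{N+1-j}$.

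The choice $\zeta=\xi_j(y)$ allows $e=2hG_j$ and $e'=2hG_{N+1-j}$, by summing geometric series. We take the variable ranges large enough to contain these choices. This proves existence.

Conversely, suppose both bounds on the sums hold. Then each worker has $e\le E_j$ and $e'\le E'_j$. Writing $\zeta-\xi_j(y)=\mu v_j+\nu v_{j+1}$, we get
$$|\mu G_j+\nu G_{j+1}|\le\kappa G_j,\qquad|\mu G_{N+2-j}+\nu G_{N+1-j}|\le\kappa G_{N+1-j}.$$
Hence $(B-1)|\nu|\le\kappa+|\mu|$ and $(B-1)|\mu|\le\kappa+|\nu|$. It follows that $(B-2)\max(|\mu|,|\nu|)\le\kappa$, so $\mu=\nu=0$. Thus $f=\langle a_j,y\rangle\bmod q$. ∎

## Appendix G: Proof of Lemma 7

(a) Use three copies of Lemma 6, repeating literals in shorter clauses. For the $l$-th literal, on variable $v_l$, the request gives $E_{v_l}$, $E'_{v_l}$ and the bit $r_l$ that satisfies the literal. The referee imposes the two bounds of Lemma 6, and so knows $F_{v_l}=\sum_uf_{u,l}-V(q-1)/2$. It then requires
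$$F_{v_l}=A(2w_l+r_l+\beta_l),\qquad w_l\in\mathbb Z,\quad\beta_l\in\{0,1\},\quad\beta_1+\beta_2+\beta_3\le2.$$
The number $A$ is an integer, and these conditions are exactly those in (a).

(b) The vectors $a_v$ are pairwise linearly independent modulo $q$. For uniform $y$, the values $g_v(y)$ are therefore pairwise independent, with mean zero and variance $(q^2-1)/12$. Thus $\sum_yg_v(y)=0$ and $\sum_yg_v(y)g_{v'}(y)=A\cdot\mathbf 1[v=v']$.

Put $h=V/q^d$. By Hoeffding's inequality and a union bound over $y$, there are signs $\sigma_v$ with $|\sum_v\sigma_vX_vg_v(y)|\le h$ for every $y$. Place
$$h+\sum\nolimits_v\sigma_vX_vg_v(y)$$
workers at position $y$. These are nonnegative integers with sum $V$, and they give $F_v=\sigma_vAX_v$. ∎

## Appendix H: Proof of Theorem 8

Fix an even integer $m\ge4$ with $3/m\le\varepsilon$ and $m=O(1/\varepsilon)$; we may assume $\varepsilon<1$. Let $k$ be the largest integer with $k^{3m/2+2}\le\Delta$. Put $n=2k$ and $\eta=10^{-m}/4$. Implicit constants in this appendix may depend on $m$, and $k$ is large.

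### 1) The circuit

Fix a linear map $\mathrm{Enc}:\mathbb F_2^k\to\mathbb F_2^n$ that sends each nonzero vector to one of weight at least $n/10$. A random map works with positive probability. Indeed, each nonzero vector fails with probability at most $2^{-(1-H_2(0.1))n}<2^{-k}$, where $H_2$ is the binary entropy.

For $0\le i\le m$, introduce Boolean variables $X^i$ indexed by $[n]^i\times[k]^{m-i}$. For $1\le i\le m$, and each choice of the indices other than the $i$-th, a *box* requires
$$X^i(r_1,\dots,r_{i-1},\cdot,j_{i+1},\dots,j_m)=\mathrm{Enc}\big(X^{i-1}(r_1,\dots,r_{i-1},\cdot,j_{i+1},\dots,j_m)\big).$$
Using partial sums as private variables, each box is expressed by $O(k^2)$ variables and clauses of at most three literals.

For each $r\in[n]^m$, an *output box* requires a block of $k$ new variables to equal $X^m(r)\mu_r$. The masks $\mu_r\in\mathbb F_2^k$ are chosen below, and the set of variables does not depend on them. Add tautologies if necessary, so that each variable of a box occurs in one of its clauses.

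Every assignment to $X^0$ extends to one satisfying all boxes. The total number of variables is $N=O(k^{m+1})$. Apply Lemma 7 with $d=m+2$ and an odd prime $q=\Theta(k)$ such that $q^{d-1}\ge N$.

In a state, call variable $v$ *defined* if $F_v/A$ is within $1/8$ of an integer. Its value is then the parity of that integer. A state *meets* a clause if all its variables are defined and satisfy it. One relocation changes each $F_v$ by less than $q$. Hence:

> $(\ast)$ From a state that does not meet a clause, at least $A/(8q)$ relocations are needed to pass it.

For $j\in[k]^m$, $\beta\in\{0,1\}$ and $r\in[n]^m$, let $\mathcal P(j,\beta,r)$ consist of:

- the unit clause $X^0(j)=\beta$;
- for each $i\in[m]$, the clauses of the layer-$i$ box indexed by $(r_1,\dots,r_{i-1};j_{i+1},\dots,j_m)$;
- the clauses of output box $r$.

This set has $O(k^2)$ clauses. A state is *$(j,\beta)$-good* if it meets all of $\mathcal P(j,\beta,r)$ for all but an $\eta$ fraction of the $r$.

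### 2) Opposite good states are far apart

Put
$$L=\Big\lfloor\frac{n^m}{2d\log_2q}\Big\rfloor,\qquad D=\Big\lfloor\frac Aq\sqrt{\frac L{128\ln4N}}\Big\rfloor=\Omega\Big(\frac Aq\cdot\frac{k^{m/2}}{\log k}\Big).$$

**Claim.** *The masks can be chosen so that, for every $j$, each $(j,0)$-good state is at relocation distance greater than $D$ from each $(j,1)$-good state.*

*Proof.* Take two such states and a uniform $r$. Let $\mathcal E_i$ be the event that $X^i(r_1,\dots,r_i,j_{i+1},\dots,j_m)$ is defined in both states and has different values. The event $\mathcal E_0$ is certain.

Both $\mathcal E_{i-1}$ and the layer-$i$ box depend only on $r_1,\dots,r_{i-1}$. If $\mathcal E_{i-1}$ holds and both states meet that box, their outputs differ in at least $n/10$ places. Thus
$$\Pr[\mathcal E_i]\ge(\Pr[\mathcal E_{i-1}]-2\eta)/10,$$
which gives $\Pr[\mathcal E_m]\ge10^{-m}-2\eta/9$. Both states meet output box $r$ except with probability $2\eta$. So for at least $\eta n^m$ values of $r$, output block $r$ is defined in both states, and the XOR of its two values is $\mu_r$.

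Now consider any two states at distance at most $D$, with statistics $F$ and $F'$. Write $g=(g_v)_v$. Then $F'-F$ is a sum of $D$ terms $g(y')-g(y)$, where terms with $y=y'$ are allowed. Sample $L$ of these terms with replacement and multiply their sum by $D/L$. By Hoeffding's inequality, a given coordinate has error greater than $A/8$ with probability at most
$$2\exp\big(-LA^2/(128D^2q^2)\big)\le1/(2N).$$
Some sample therefore has error at most $A/8$ in all coordinates.

Divide this estimate by $A$, round to the nearest integers, and reduce modulo $2$. On every variable defined in both states, the total error before rounding is at most $3/8$. So the resulting bit is the XOR of the two values.

This procedure can produce at most $q^{2dL}\le2^{n^m}$ bit vectors, and their list does not depend on the masks. For independent uniform masks, a fixed vector equals $\mu_r$ on at least $\eta n^m$ output blocks with probability at most $2^{n^m}2^{-k\eta n^m}$. Once $k\eta>2$, some choice of masks avoids this for the entire list. With those masks, the two good states cannot be within distance $D$. ∎

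### 3) The requests

A round has one epoch for each $j\in[k]^m$. Each epoch lasts $\ell=k^{m/2+2}$ slots, so a round has at most $\Delta$ slots. At the start of epoch $j$, draw a fresh uniform bit $\beta_j$. In each of its slots, independently draw a uniform $r$ and request a uniform clause of $\mathcal P(j,\beta_j,r)$.

The assignment extending $X^0(j)=\beta_j$ satisfies every request of the round. By Lemma 7(b) and (F2), the optimum pays
$$O(Vq)=O\big(k^{d+2+(m+1)/2}\sqrt{\log k}\big) \tag{5}$$
per round.

Fix the history before epoch $j$. By the claim and the triangle inequality, for at least one value $\beta$ the current state is farther than $D/2$ from every $(j,\beta)$-good state. Condition on $\beta_j$ taking this value, which has probability $1/2$.

Let $p$ be the probability that the algorithm reaches a $(j,\beta_j)$-good state during the epoch. Its expected number of relocations is at least $pD/2$.

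Moreover, before each slot its state is not good with probability at least $1-p$. Such a state fails to meet the fresh request with probability $\Omega(1/k^2)$. By $(\ast)$, the expected number of relocations is also $\Omega((1-p)\ell A/(qk^2))$.

Whatever $p$ is, the larger of these two bounds is $\Omega((A/q)k^{m/2}/\log k)$. Since $A/q=\Theta(k^{d+1})$, (F1) shows that the algorithm pays
$$\Omega\big(k^{m+d+1+m/2}/\log k\big)$$
per round in expectation. Dividing by (5) gives the ratio
$$\Omega\big(k^{m-3/2}/\log^{3/2}k\big)=\Omega(k^{m-2}).$$

Finally,
$$\frac{m-2}{3m/2+2}>\frac23-\frac3m\ge\frac23-\varepsilon.$$
The instance has $O(d)=O(1/\varepsilon)$ types, with an absolute constant. It has $V+1=O(k^{3m/2+4})\le\Delta^2$ servers. ∎

## Appendix I: Proofs of Theorems 9–11

**Theorem 9.** Fix $d=\lfloor1/\varepsilon\rfloor+1$ and put $q=\lfloor\Delta^{1/d}\rfloor$. Use one worker with position $y\in\{0,\dots,q-1\}^d$, and take $\bar Y=q$. Request $\tau$ requires $\sum_iq^{i-1}y_i\ne\tau$. This needs one binary referee variable to choose between the two strict inequalities.

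For a round of $q^d-1$ slots, always forbid the algorithm's current position. By (F1), it pays at least $(q^d-1)/2$. Some position is never forbidden in the round, so by (F2) the optimum pays at most $2(dq+2)$. For fixed $d$, the ratio is $\Omega(\Delta^{1-1/d})$, which exceeds $\Delta^{1-\varepsilon}$ for large $\Delta$. ∎

**Theorem 10.** Take a 3-CNF formula with $N\ge3$ variables and $M$ clauses. Apply Lemma 7 with $d=2$ and a prime $q\in[N,2N]$. The number of types is an absolute constant, and $W=2Vq+2$ is polynomial in $N$.

Choose a polynomially bounded multiple $\Delta$ of $M$ with $\Delta^\varepsilon>8MW$. Request the clauses cyclically for $\Delta$ slots. By Lemmas 5 and 6, this instance can be built in polynomial time.

If the formula is satisfiable, Lemma 7(b) and (F2) give $\mathrm{OPT}\le2W$. If it is not, the state must change within every pass through the clauses. Otherwise Lemma 7(a) would give a satisfying assignment. Then (F1) gives $\mathrm{OPT}\ge\Delta/(2M)$.

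The gap exceeds $2\Delta^{1-\varepsilon}$, which proves the theorem. By Markov's inequality, a polynomial-time randomized algorithm with expected cost at most $\Delta^{1-\varepsilon}\,\mathrm{OPT}$ would likewise imply NP = RP. ∎

**Theorem 11.** Choose integers $K,\omega\ge2$ and $T\ge1$. Put $d=1$ and $V=\bar Y=Y=\omega^{K^T}$.

Use two copies of Lemma 6 with modulus $Y+1$ and table $a_j=\omega^j$ for $j\in[K^T]$, applied to the constant argument $1$ in place of $y$. A request $[j_1,j_2]$ can then force every worker to hold $f=\omega^{j_1}$ and $f'=\omega^{j_2}$. The worker system requires $y=0$ or $f\le y\le f'$. The referee requires $\sum_uy_u=Y$, so it holds no instance of type 1. This test system has constant size.

A round starts with the interval $[1,K^T]$. In each of $T$ slots, split the current interval into $K$ equal parts, request a uniformly random part, and make it current. The last interval is a single value $j$. The state with $Y/\omega^j$ workers at position $\omega^j$, and the rest at $0$, passes the entire round. By (F2), the optimum pays at most $(1+T/\Delta)(Y+2)$.

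Fix the algorithm's history before a slot. Let $y_u$ be the number of type-1 instances on server $u$, and let $y_u^{(\kappa)}$ be that number after the $\kappa$-th possible request. Nonzero values for different $\kappa$ differ by a factor of at least $\omega$.

For each $u$, at most one $\kappa$ therefore has $\omega^{-1/2}y_u<y_u^{(\kappa)}<\omega^{1/2}y_u$. For every other $\kappa$,
$$\min(y_u,y_u^{(\kappa)})\le\omega^{-1/2}(y_u+y_u^{(\kappa)}).$$
The expected number of type-1 instances kept in place is thus
$$\frac1K\sum_{\kappa,u}\min(y_u,y_u^{(\kappa)})\le Y\Big(\frac1K+\frac2{\sqrt\omega}\Big).$$
The algorithm deploys the others and also pays $Y/\Delta$ in operational cost. Its competitive ratio is at least
$$\frac{T\,(1/\Delta+1-1/K-2/\sqrt\omega)}{1+T/\Delta}\cdot\frac Y{Y+2}.$$
This tends to $1+\Delta$ as $K,\omega,T\to\infty$. Taking $K=2$, $\omega=64$ and $T=\lceil\Delta\rceil$ gives $\Omega(\Delta)$ with $U=Y+1=2^{2^{O(\Delta)}}$. ∎
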